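# On selecting response variables in high-dimensional multivariate linear regression when the responses and explanatory variables together outnumber the observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks whether non-redundant response variables in normal multivariate linear regression can be selected consistently when $p+k>n$, where $p$, $k$ and $n$ are the numbers of responses, explanatory variables and observations. We assume that $p/n\to c_1<1$ and $k/n\to c_2<1$, and impose no sparsity or covariance structure. When $p\to\infty$ and $k/\log p\to\infty$, a kick-one-out method based on residual correlations is shown to attain the exact minimax threshold for the smallest non-zero squared semipartial correlation, on both sides of the line $c_1+c_2=1$. Below this line, the kick-one-out method based on the generalized information criterion is exactly minimax for partial correlations, but is strictly suboptimal for semipartial correlations if $c_1c_2>0$. Above the line, a lower bound on partial correlations does not suffice for any method. If they are only known to exceed a fixed constant, uniform consistency is possible precisely when the bound on the largest signal-to-noise eigenvalue is at most of order $\sqrt{n/\log n}$.

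## 1 Introduction

Let $Y$ be an $n\times p$ matrix of responses and $X$ a non-random $n\times k$ matrix of rank $k$. We consider the model

$$Y\sim\mathcal N_{n\times p}(X\Theta,\Sigma\otimes I_n),\tag{1}$$

where $\Theta$ and the positive definite matrix $\Sigma$ are unknown. Following [6], a response is called redundant if its conditional mean given the other responses does not involve the explanatory variables. To find the non-redundant responses, Oda, Yanagihara and Fujikoshi [17] applied the kick-one-out (KOO) method of [2, 14, 19] to the generalized information criterion (GIC). They proved consistency when the number of non-redundant responses is finite, $(p+k)/n$ stays away from 1, and certain random non-centrality parameters grow at least like $n$.

The restriction on $p+k$ also appears in the KOO methods for explanatory variables [1, 2, 16] and for discriminant analysis [15]. These methods invert a residual sum of squares matrix, which is singular if $p+k>n$. Penalized selection of responses, as in [10], instead relies on sparsity in high dimensions. However, response selection has a special feature. The variables that have to be adjusted for are the other responses, and these are random. It is therefore not clear that $p$ and $k$ must share the $n$ degrees of freedom.

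In this paper, we show that they need not, and we determine what is lost at $p+k=n$. Suppose that $p/n\to c_1<1$, $k/n\to c_2<1$, $p\to\infty$ and $k/\log p\to\infty$. Our main results are as follows.

- If each response is measured by its squared semipartial correlation with the explanatory variables, the exact minimax threshold for consistency is
$$\frac{4}{n-p}\sqrt{\frac{nk\log p}{n-k}},$$
whether or not $p+k<n$. An explicit KOO method attains it.
- If $c_1+c_2<1$, the KOO method based on the GIC with its best penalty needs a signal larger by the factor $\{(1-c_1)(1-c_2)/(1-c_1-c_2)\}^{1/2}$. On the other hand, it is exactly minimax when partial correlations are used as the measure.
- If $c_1+c_2>1$, the threshold for partial correlations grows in proportion to the bound on the strongest signal in the model, once that bound exceeds 1. In particular, the non-centrality assumption of [17] alone does not allow uniformly consistent selection.

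The minimax statements concern classes in which the number of non-redundant responses and the conditioning of $\Sigma$ are unrestricted.

Several of our tools come from earlier work. Our statistic is of the type used in the quadratic score tests of [7, 12, 20], which avoid inverting the Gram matrix of the tested block; see [9] for detection boundaries in a single regression. Those papers treat one test. Here the $p$ tests require sharp tail bounds, under nuisance variables whose means are arbitrary. The random matrix estimates are related to [5, 8], but we need them at the origin and without a bound on the mean matrix, so we prove them directly. The lower bounds combine the reduction of selection to independent tests, as in [3], with a version of the priors introduced by Kiefer and Schwartz [11] for proving admissibility.

Section 2 defines the signal measures and the two KOO methods. Section 3 states the results, and section 4 compares the thresholds numerically. The proofs are collected in the Appendix.

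## 2 Framework for selecting response variables

### 2.1 Redundancy and strength of response variables

Let $p\ge2$, $m=n-p$ and $N=n-k$. We write $P_A$ for the orthogonal projection onto the column space of $A$, and put $Q_A=I_n-P_A$ and $P=P_X$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $e_i$ is the $i$-th coordinate vector.

Let $y_i$ be the $i$-th column of $Y$, let $Y_{-i}$ consist of the other columns, and put $Q_i=Q_{Y_{-i}}$. Then, for a non-random vector $\beta_i$,

$$y_i=Y_{-i}\beta_i+\sigma_i(\mu_i+u_i),\qquad \sigma_i^{-2}=e_i'\Sigma^{-1}e_i,\qquad \mu_i=\sigma_iX\Theta\Sigma^{-1}e_i,\tag{2}$$

where $u_i\sim\mathcal N_n(0,I_n)$ is independent of $Y_{-i}$. The true subset is $j_*=\{i\mid\mu_i\ne0\}$. The non-centrality parameter of [17] is $\delta_i=\mu_i'Q_i\mu_i$, and Assumption A3 of that paper is

$$\Pr\Big(\min_{i\in j_*}\delta_i>\tau n\Big)\to1\quad\text{for some constant }\tau>0.\tag{3}$$

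Put $\Omega=\Theta'X'X\Theta/n$ and $\Gamma=\Sigma+\Omega=E[Y'Y]/n$, and define

$$\Delta_i=\frac{e_i'\Sigma^{-1}e_i}{e_i'\Gamma^{-1}e_i}-1,\qquad \eta_i=\frac{e_i'\Gamma^{-1}\Omega\Gamma^{-1}e_i}{e_i'\Gamma^{-1}e_i},\qquad\lambda=\lambda_{\max}(\Sigma^{-1}\Omega).$$

In terms of uncentered moments, $\Delta_i/(1+\Delta_i)$ is the squared *partial* multiple correlation between the $i$-th response and the explanatory variables. The quantity $\eta_i$ is the squared *semipartial* correlation, in which the other responses are regressed out of the $i$-th response only. Both are positive exactly when $i\in j_*$, and (see Appendix 1)

$$\eta_i\le\Delta_i\le(1+\lambda)\eta_i.\tag{4}$$

We use the parameter classes

$$\mathcal S(\tau)=\{(\Theta,\Sigma)\mid\eta_i\ge\tau\ \text{for all }i\in j_*\},$$
$$\mathcal P(\tau,\Lambda)=\{(\Theta,\Sigma)\mid\Delta_i\ge\tau\ \text{for all }i\in j_*,\ \lambda\le\Lambda\},$$

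where $\tau$ and $\Lambda$ may depend on $n$. A method is *consistent over* a class if the infimum over the class of its probability of selecting $j_*$ tends to 1. It *fails on* the class if this infimum tends to 0.

### 2.2 Two kick-one-out methods

For $p+k<n$, the KOO method based on the GIC with penalty $\alpha$ is

$$\hat j=\{i\mid h_i/s_i>e^{k\alpha/n}-1\},\tag{5}$$

where

$$h_i=\sigma_i^{-2}y_i'(P_{(Y_{-i},X)}-P_{Y_{-i}})y_i,\qquad s_i=\sigma_i^{-2}y_i'Q_{(Y_{-i},X)}y_i.$$

Given $Y_{-i}$, the variables $h_i\sim\chi^2(k;\delta_i)$ and $s_i\sim\chi^2(\nu)$ are independent, where $\nu=m-k+1$ [17, Lemma 1].

Our method regresses the residual $Q_iy_i$ on $X$ itself rather than on $Q_iX$. Define

$$\bar R_i=\frac{\mathrm{tr}(PQ_i)}{m+1},\qquad B_i=Q_i(P-\bar R_iI_n)Q_i,\qquad T_i=(m+1)\Big(\frac{\|PQ_iy_i\|^2}{\|Q_iy_i\|^2}-\bar R_i\Big).$$

For a tuning constant $x>0$, we select

$$\tilde j=\{i\mid T_i>2\|B_i\|_F\sqrt x+2x\}.\tag{6}$$

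This requires only $p<n$ and $k<n$. The vector $Q_iy_i$ is proportional to $Y(Y'Y)^{-1}e_i$, and $Q_i-Q_Y$ is the projection onto it. Hence one inversion of $Y'Y$ serves for all $i$.

## 3 Model selection consistency and its thresholds

We use the following assumptions. The second is needed only for the exact constants.

**Assumption A1.** $n\to\infty$, $p/n\to c_1\in[0,1)$, $k/n\to c_2\in[0,1)$.

**Assumption A2.** $p\to\infty$, $k/\log p\to\infty$.

We begin with the growth rate of $\delta_i$, which was left undetermined in [17] (the proof is given in Appendix 2).

**Proposition 1.** *Suppose that Assumption A1 holds, and fix $\varepsilon>0$. There is $c>0$ such that, for all large $n$ and all $(\Theta,\Sigma)$, with probability at least $1-e^{-cn}$,*

$$(1-\varepsilon)\,m\Delta_i\le\delta_i\le(1+\varepsilon)\,\frac{n}{n-\mathrm{rank}(\Theta)}\,m\Delta_i\qquad(i=1,\dots,p).$$

Thus (3) is equivalent to $\liminf\min_{i\in j_*}\Delta_i>0$. Next, we give the consistency of (6) (the proof is given in Appendix 2).

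**Theorem 1.** (i) *For all $p,k<n$ and all $(\Theta,\Sigma)$, $\Pr(\tilde j\not\subset j_*)\le pe^{-x}$.*

(ii) *Suppose that Assumption A1 holds, $x-\log p\to\infty$ and $x/n\to0$. Then $\tilde j$ is consistent over $\mathcal S(\tau)$ if*

$$\frac{n\tau}{x}\to\infty\quad\text{and}\quad\liminf\frac{\tau}{\tau_x}>1,\qquad\text{where }\ \tau_x=\frac4m\sqrt{\frac{nkx}{n-k}}.$$

Proposition 1, Theorem 1 and (4) immediately give the following result, which covers bounded $\lambda$ for all $c_1,c_2<1$.

**Corollary 1.** *Suppose that Assumption A1 and (3) hold, and that $\lambda=o\big(n/\sqrt{(k+\log n)\log n}\big)$. Then $\Pr(\tilde j=j_*)\to1$ for $x=2\log n$.*

From now on, let $x=\log p+\log\log p$, and put

$$\eta_*=\frac4m\sqrt{\frac{nk\log p}{n-k}},\qquad\Delta_*=\frac4m\sqrt{\frac{mk\log p}{m-k}},$$

where $\Delta_*$ is defined for $k<m$. The constant in Theorem 1 cannot be improved (the proof is given in Appendix 3).

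**Theorem 2.** *Suppose that Assumptions A1 and A2 hold.*

(i) *If $\liminf\tau/\eta_*>1$, then $\tilde j$ is consistent over $\mathcal S(\tau)$.*

(ii) *If $\limsup\tau/\eta_*<1$, then every method fails on $\mathcal S(\tau)$, and also on $\mathcal P(\tau,1)$.*

We now turn to the GIC. Let $\alpha_*$ be the penalty for which the threshold in (5) is the upper $e^{-x}$ point of the ratio of independent $\chi^2(k)$ and $\chi^2(\nu)$ variables (the proof of the next theorem is given in Appendix 4).

**Theorem 3.** *Suppose that Assumptions A1 and A2 hold with $c_1+c_2<1$.*

(i) *If $\liminf\tau/\Delta_*>1$, then $\hat j$ with $\alpha=\alpha_*$ is consistent over $\mathcal P(\tau,\infty)$, and hence over $\mathcal S(\tau)$.*

(ii) *If $\limsup\tau/\Delta_*<1$, then every method fails on $\mathcal P(\tau,\infty)$.*

(iii) *If $\limsup\tau/\Delta_*<1$, then $\hat j$ fails on $\mathcal S(\tau)$ for every $\alpha$, even one that depends on the data.*

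Note that

$$\frac{\Delta_*^2}{\eta_*^2}\to\frac{(1-c_1)(1-c_2)}{1-c_1-c_2}=1+\frac{c_1c_2}{1-c_1-c_2}.$$

Hence, if $c_1c_2>0$, there is a range of signals in which (6) is consistent and no GIC is. The examples used for this have $\Sigma=I_p$ and $\lambda\to0$, so that $\eta_i/\Delta_i\to1$. The gain is therefore not caused by the choice of measure. The union $\hat j\cup\tilde j$ attains the thresholds of Theorems 2 and 3 simultaneously.

Below the line $c_1+c_2=1$, the threshold $\Delta_*$ requires no bound on $\lambda$. This changes above the line (the proof is given in Appendix 5).

**Theorem 4.** *Suppose that Assumption A1 holds with $c_1+c_2>1$. There are constants $0<C_1<C_2$, depending only on $c_1$ and $c_2$, with the following properties for every sequence $1\le\Lambda<\infty$.*

(i) *If $\tau\ge C_2\Lambda\sqrt{(\log n)/n}$, then $\tilde j$ is consistent over $\mathcal P(\tau,\Lambda)$.*

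(ii) *If $\tau\le C_1\Lambda\sqrt{(\log n)/n}$, then every method fails on $\mathcal P(\tau,\Lambda)$.*

For fixed $\tau$, as in (3), the transition occurs at $\Lambda\asymp\sqrt{n/\log n}$. Thus strong signals can make selection impossible, and the order of $\lambda$ in Corollary 1 is optimal when $c_1+c_2>1$. We do not determine the exact constant in Theorem 4. We also note that the lower bounds for arbitrary methods use large $j_*$ and ill-conditioned $\Sigma$, so they do not apply if $j_*$ is known to be small.

Finally, the separate restrictions on $p$ and $k$ cannot be dropped (the proof is given in Appendix 6).

**Proposition 2.** *Let $0<\tau<1$. If $p>n$ or $k=n$, then for every method the infimum over $\mathcal S(\tau)$ of the probability of selecting $j_*$ is at most $1/2$.*

## 4 Numerical comparison

Table 1 evaluates the limiting thresholds over $\mathcal S(\tau)$ from Theorems 2 and 3. The entries are computed from the formulas, not by simulation. The threshold for the GIC diverges as $c_1+c_2$ approaches 1, whereas that for (6) passes smoothly through the line.

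**Table 1:** Limiting thresholds in units of $\sqrt{(\log p)/n}$.

| $c_1=c_2$ | 0.20 | 0.40 | 0.45 | 0.49 | 0.60 | 0.80 |
|---|---|---|---|---|---|---|
| Method (6) | 2.50 | 5.44 | 6.58 | 7.69 | 12.25 | 40.00 |
| GIC, best $\alpha$ | 2.58 | 7.30 | 11.44 | 27.72 | undefined | undefined |

## Appendix 1: Preliminary lemmas

**Standardization.** Take $W$ with $W'\Sigma W=I_p$. Then $YW=M+G$, where $PM=M$ and $G$ is standard normal, that is, it has independent $\mathcal N(0,1)$ entries. Put $H=M'M$ and $v=W'e_i$. Omitting identity matrices, we have

$$\eta_i=\frac{v'H(n+H)^{-2}v}{v'(n+H)^{-1}v},\qquad\Delta_i=\frac{v'H(n+H)^{-1}v}{n\,v'(n+H)^{-1}v},\qquad\lambda=\frac{\|H\|}n.\tag{7}$$

So $\eta_i$ and $\Delta_i$ are averages of $z/(1+z)$ and $z$, with the same weights, over the eigenvalues $z$ of $H/n$. This gives (4). If $M=(A,\mu)$, the Schur complement formula gives, for $s>0$,

$$\{e_p'(s+H)^{-1}e_p\}^{-1}=s\{1+\mu'(s+AA')^{-1}\mu\}.\tag{8}$$

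In particular, $\Delta_i=\mu'(n+AA')^{-1}\mu$ when $v$ is proportional to $e_p$.

**Two standard bounds.** Let $g$ be a standard normal vector and $B$ a symmetric matrix with $\|B\|\le1$. Then $\xi=g'Bg-\mathrm{tr}B$ satisfies $\log E[e^{s\xi}]\le s^2\|B\|_F^2/(1-2s)$ for $0<s<1/2$. Any variable $\xi$ obeying this bound satisfies (see [13])

$$\Pr(\xi>2\|B\|_F\sqrt x+2x)\le e^{-x}.\tag{9}$$

Also, the singular values of an $n_1\times n_2$ standard normal matrix with $n_1\ge n_2$ lie within $\sqrt{n_1}\pm(\sqrt{n_2}+t)$ with probability at least $1-2e^{-t^2/2}$ [18, Corollary 5.35].

We say that an event holds *w.o.p.* if its probability is at least $1-e^{-cn}$ for large $n$, uniformly in the parameters and indices. We write $o_e(1)$ for a quantity whose absolute value is at most $\varepsilon$ w.o.p. for every fixed $\varepsilon>0$. The notation $U\approx V$ means $U-V=o_e(1)$. Such statements hold simultaneously for $O(n)$ indices. The letters $c$ and $C$ denote positive constants.

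**Lemma A.1.** *Let $Z=A+G$ be $n'\times q$, where $A$ is non-random, $G$ is standard normal, and $q+\gamma n\le n'\le n$ for a fixed $\gamma>0$. Then w.o.p. the smallest singular value of $Z$ is at least $c\sqrt n$, where $c$ depends only on $\gamma$.*

*Proof.* We have $\|G\|\le3\sqrt n$ w.o.p. On this event, $\|Zb\|\le3\sqrt n|b|$ for the norm $|b|=\|b\|+n^{-1/2}\|Ab\|$. Moreover, a unit vector $b$ with $\|Zb\|\le\varepsilon\sqrt n$, $\varepsilon<1$, has $|b|\le5$.

The set $\{\|b\|=1,\ |b|\le5\}$ has an $\varepsilon$-net for $|\cdot|$ with at most $(11/\varepsilon)^q$ points. If a vector $b$ as above exists, some net point $b_0$ has $\|Zb_0\|\le4\varepsilon\sqrt n$. Since $Zb_0\sim\mathcal N(Ab_0,I)$, this has probability at most $(C\varepsilon)^{n'}$ for each $b_0$. The union bound is $C^n\varepsilon^{\gamma n}$, and we take $\varepsilon$ small. □

In the rest of this appendix, Assumption A1 holds and $Y=M+G$ is standardized. Put $F(Z)=Z(Z'Z)^{-1}$ and $F=F(Y)$, and define

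$$\bar R=\frac{\mathrm{tr}(PQ_Y)}m,\qquad J=P-\bar RI_n,\qquad B=Q_YJQ_Y,$$
$$\hat a=1+\mathrm{tr}(F'F),\qquad\hat\psi=1-\bar R+\mathrm{tr}(F'JF).$$

Let $\rho_1\ge\dots\ge\rho_n$ be the eigenvalues of $MM'$, so that $\rho_j=0$ for $j>k$. Define $w>0$ by $\sum_j(w+\rho_j)^{-1}=1$, and put

$$a=\frac wm,\qquad d_j=\frac w{w+\rho_j},\qquad S=\sum_{j\le k}d_j^2,\qquad\psi=\frac N{N+S}.$$

Since $\sum_jd_j=w$, we have

$$\max(m,N)\le n-\mathrm{rank}(M)\le w\le n,\qquad S\le\sum_{j\le k}d_j=w-N.\tag{10}$$

We use three further facts. First, let $z'$ be the $j$-th row of a matrix $Z$, let $Z_0$ be $Z$ with this row set to zero, and put $F_0=F(Z_0)$. The vector $e_j-F_0z$ lies in the span of $e_j$ and $Z$, and it is orthogonal to $Z$. Hence

$$Q_Ze_j=\theta(e_j-F_0z),\qquad\theta=e_j'Q_Ze_j=(1+\|F_0z\|^2)^{-1}.\tag{11}$$

Second, suppose that $Z$ is $Y$, or $Y$ with one column deleted. By Lemma A.1, $\|F\|^2$ and $\|F_0\|^2$ are $O(1/n)$ w.o.p. By the Sherman–Morrison and partitioned inverse formulas, $F_0F_0'-FF'$ has bounded rank. Apply (9) to $F_0'F_0$ and $F_0'PF_0$. For a standard normal $g$ independent of $Z_0$, this gives

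$$\|F_0g\|^2\approx\hat a-1,\qquad g'F_0'JF_0g\approx\hat\psi-1+\bar R.\tag{12}$$

Third, let $Z$ span a $(p-1)$-dimensional subspace of the column space of $Y$. Put $\bar R_Z=\mathrm{tr}(PQ_Z)/(m+1)$, $J_Z=P-\bar R_ZI_n$ and $B_Z=Q_ZJ_ZQ_Z$. Since $Q_Z-Q_Y$ is a projection of rank one,

$$|\bar R_Z-\bar R|\le(m+1)^{-1},\qquad\|B_Z-B\|_F\le C.\tag{13}$$

**Lemma A.2.** *We have $\hat a\approx a$, $\hat\psi\approx\psi$, and*

$$\mathrm{tr}(PQ_Y)=\frac{w-N}a+k\,o_e(1),\qquad\|B\|_F^2=\frac{\psi S}{a^2}+k\,o_e(1).$$

*Proof.* After rotating rows and columns, we may assume that $P=\mathrm{diag}(I_k,O)$ and that $M$ is diagonal with entries $\sqrt{\rho_j}$. Apply (11) to the $j$-th row $z=\sqrt{\rho_j}e_j+g$ of $Y$, and write $\theta_j$ for $\theta$. The first term of $z$ is absent if $\rho_j=0$.

Suppose that $\rho_j>0$. Once the row is set to zero, the $j$-th column has mean zero. Hence $f=F_0e_j$ equals $Q^\circ g^\circ/\|Q^\circ g^\circ\|^2$. Here $Q^\circ$ is the rank $m$ projection orthogonal to $e_j$ and the other columns, and $g^\circ$ is standard normal and independent of $Q^\circ$. As $\mathrm{tr}(PQ^\circ)=\mathrm{tr}(PQ_Y)+O(1)$, (9) gives $m\|f\|^2\approx1$ and $mf'Jf\approx0$. Also, $\sqrt m\,f'F_0g\approx0$ and $\sqrt m\,f'PF_0g\approx0$, because their conditional variances are $O(1/n)$ w.o.p.

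Now expand $F_0z=\sqrt{\rho_j}f+F_0g$, and use (12) and $e_j'JF_0=0$. For every $j$, we obtain

$$\theta_j^{-1}=(\hat a+\rho_j/m)\{1+o_e(1)\},\qquad B_{jj}=\theta_j^2(P_{jj}-1+\hat\psi)+o_e(1).$$

Since $\sum_j\theta_j=m$, it follows that $\sum_j(m\hat a+\rho_j)^{-1}\approx1$. At least $N$ of the $\rho_j$ vanish, so

$$\Big|\sum_j(s+\rho_j)^{-1}-1\Big|\ge N|s^{-1}-w^{-1}|\qquad(s>0).$$

Therefore $\hat a\approx a$ and $\theta_j\approx d_j/a$. Summing over $j\le k$ gives the formula for $\mathrm{tr}(PQ_Y)$.

Next, $\mathrm{tr}B=0$ yields $\hat\psi(N+S)/n\approx N/n$, that is, $\hat\psi\approx\psi$. Finally, $\|B\|_F^2=\mathrm{tr}(BJ)=\mathrm{tr}(BP)=\sum_{j\le k}B_{jj}$ gives the last formula. □

**Lemma A.3.** *Let $b$ be a non-random unit vector, and put $v=(w+H)b$, $t=\|Mb\|$ and $r=Fv$.*

(i) *$\|r\|^2=a(w+t^2)\{1+o_e(1)\}$, where $w+t^2=v'(w+H)^{-1}v$.*

(ii) *Fix $\varepsilon>0$ and let $1\le x\le n$. For large $n$, outside an event of probability at most $5e^{-x}+e^{-cn}$,*

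$$r'Jr\ge\psi t^2-2a\sqrt{\psi Sx}-\varepsilon(t^2+\sqrt{kx})-C_\varepsilon x.$$

*Proof.* Rotate so that $b=e_p$, $Mb=te_1$ and $Pe_1=e_1$. Write $Y=(Z,y)$, where $y=te_1+u$ and $u$ is independent of $Z$. Let the first row of $Z$ be $z=z_0+g$, where $z_0$ is its mean. Then $v=(tz_0',w+t^2)'$. Hence $r$ is the unique vector in the column space of $Y$ such that

$$Z'r=tz_0,\qquad y'r=w+t^2.$$

Use (11) for the first row of $Z$, and put $\zeta=e_1-F_0g$. Then $Z'\zeta=z_0$, so $r=tP_Z\zeta+\xi Q_Zy$ for some scalar $\xi$. Since $\zeta$ lies in the span of $e_1$ and $Z$, (11) gives $Q_Z\zeta=\kappa Q_Ze_1$ with $\kappa=1+g'F_0'F_0z$. Thus

$$r=t\zeta_*+\xi Q_Zu,\qquad\zeta_*=\zeta+(\xi-\kappa)Q_Ze_1.\tag{14}$$

By (12) and Lemma A.2, $\|\zeta\|^2\approx a$ and $\zeta'J\zeta\approx\psi$. Moreover, $g'F_0'F_0z_0=o_e(1)\|F_0z_0\|$, and $\sqrt\theta\|F_0z_0\|\le1+\|F_0g\|$. It follows that $\sqrt\theta(\kappa-a)\approx0$.

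The equation $y'r=w+t^2$ can be written as

$$(\xi-a)\|Q_Zy\|^2=(w-a\,u'Q_Zu)-t\,u'\zeta+(\kappa-a)t^2\theta+(\kappa-2a)t\,u'Q_Ze_1.$$

The four terms on the right are $o_e(1)$ times $n$, $t\sqrt n$, $t^2\sqrt\theta$ and $t\sqrt n$, respectively. Also, $\|Q_Zy\|^2=(t^2\theta+m)\{1+o_e(1)\}$. Hence

$$\xi-a=o_e(1)\,\frac{t+\sqrt n}{t\sqrt\theta+\sqrt n}.$$

Since $\|Q_Ze_1\|=\sqrt\theta\le1$, we conclude that

$$\|\zeta_*-\zeta\|=\sqrt\theta\,|\xi-\kappa|\approx0,\qquad\xi=a+o_e(1)(1+t/\sqrt n).\tag{15}$$

Consequently, $\|r-t\zeta-aQ_Zu\|=o_e(1)(t+\sqrt n)$. This gives (i), because $a^2m=aw$.

For (ii), (14) gives

$$r'J_Zr=t^2\zeta_*'J_Z\zeta_*+2t\xi\,\zeta_*'J_ZQ_Zu+\xi^2u'B_Zu.$$

The first coefficient is $\psi+o_e(1)$. Condition on $Z$. Outside probability $5e^{-x}$, we have

$$|\zeta'J_ZQ_Zu|\le\|\zeta\|\sqrt{2x},\qquad|e_1'Q_ZJ_ZQ_Zu|\le\sqrt{2\theta x},\qquad u'B_Zu\ge-2\|B_Z\|_F\sqrt x-2x.$$

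By (15), the second term is then at least $-Ct\sqrt x-o_e(1)t^2$. By (13), (15) and Lemma A.2, the third is at least

$$-2a\sqrt{\psi Sx}-o_e(1)(t^2+\sqrt{kx})-Cx.$$

Replacing $J_Z$ by $J$ costs at most $\|r\|^2/m\le C(1+t^2/n)$. Finally, $Ct\sqrt x\le\varepsilon t^2/2+C_\varepsilon x$. □

## Appendix 2: Proofs of Proposition 1 and Theorem 1

**Proof of Proposition 1.** We may assume that $\mu_i\ne0$. By (2), we can standardize $Y$ to $(Z,\mu_i+u_i)$, where $Z$ has the same column space as $Y_{-i}$ and has mean $A$.

Apply Lemma A.3(i) to $(Z,s\mu_i+u_i)$ with $s>0$ and $v$ proportional to $e_p$. Here $\|Fe_p\|^{-2}=\|Q_i(s\mu_i+u_i)\|^2$. By (8), uniformly in $s$,

$$\|Q_i(s\mu_i+u_i)\|^2=m\{1+s^2\mu_i'(w_s+AA')^{-1}\mu_i\}\{1+o_e(1)\},$$

where $n-\mathrm{rank}(\Theta)\le w_s\le n$. The quadratic form on the right lies between $\Delta_i$ and $(n/w_s)\Delta_i$. Divide by $s^2$ and let $s\to\infty$ with $n$ fixed. Fatou's lemma preserves the bound on the exceptional probability, and a union bound over $i$ completes the proof. □

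**Proof of Theorem 1.** Let $i\notin j_*$ and condition on $Y_{-i}$. The length and direction of $Q_iu_i$ are independent, and the squared length has mean $m+1$. Thus $T_i$ is the conditional expectation of $u_i'B_iu_i$ given the direction. Since $\mathrm{tr}B_i=0$ and $\|B_i\|\le1$, Jensen's inequality shows that (9) applies to $T_i$. This proves (i).

For (ii), we may replace $\tau$ by $\min\{\tau,(x/n)^{1/4}\}$, so assume that $\tau\to0$. Let $i\in j_*$, and rescale $v=W'e_i$ to the form in Lemma A.3. Then $Q_iy_i$ is proportional to $r$. Since $w\le n$, (7) gives

$$\eta_i=\frac{b'H(w+H)^2(n+H)^{-2}b}{b'(w+H)^2(n+H)^{-1}b}\le\frac{t^2}{w^2/n}.$$

Thus $t^2\ge t_0^2$, where $t_0^2=\tau w^2/n$.

The next inequality shows that the least favorable spectrum of $M$ is the zero spectrum. By (10),

$$\frac{w^2}{S(N+S)}\ge\frac w{w-N}\ge\frac nk.$$

Therefore,

$$\Big(\frac{\psi t_0^2}{2a\sqrt{\psi Sx}}\Big)^2=\frac{\tau^2m^2N}{4n^2x}\cdot\frac{w^2}{S(N+S)}\ge\frac{4\tau^2}{\tau_x^2}.$$

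Hence $2a\sqrt{\psi Sx}\le(1/2-3\gamma)\psi t_0^2$ for some fixed $\gamma>0$ and all large $n$.

We also have $\psi\ge N/n$, $\sqrt{kx}=O(t_0^2)$, $x=o(t_0^2)$ and $t_0^2=o(w)$. With $\varepsilon$ small, Lemma A.3(ii) gives $r'Jr\ge(1/2+2\gamma)\psi t^2$. By Lemma A.3(i), (13) and the monotonicity of $t^2/(w+t^2)$,

$$T_i\ge(m+1)\frac{r'Jr}{\|r\|^2}-1\ge\Big(\frac12+\gamma\Big)\frac{\psi t_0^2}{a^2}.$$

On the other hand, (13) and Lemma A.2 give, w.o.p.,

$$2\|B_i\|_F\sqrt x+2x\le\frac{2\sqrt{\psi Sx}}a+o_e(1)\sqrt{kx}+Cx\le\frac{\psi t_0^2}{2a^2}.$$

So $i$ is missed with probability at most $5e^{-x}+e^{-cn}$. A union bound and (i) complete the proof. □

## Appendix 3: Proof of Theorem 2

Part (i) is a special case of Theorem 1. For (ii), and for the later lower bounds, we use the following construction.

Fix $0<\varepsilon<1/3$, and put $L=\lfloor p^{1-\varepsilon}\rfloor$ and $q=p-L-1$. Let $\Theta_Z$, $\Sigma_Z$ and $V=(\gamma_0,\dots,\gamma_L)$ be random, with $PV=V$. Given these, let

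$$Z\sim\mathcal N_{n\times q}(X\Theta_Z,\Sigma_Z\otimes I_n).$$

We require that, *given $Z$ alone*, the $\gamma_l$ are independent and have a common centered normal distribution. Let $\omega_0=1$, and let $\omega_1,\dots,\omega_L$ be independent fair $\{0,1\}$ variables, independent of everything else. For constants $\kappa,\sigma>0$, put

$$M=\big(X\Theta_Z\Sigma_Z^{-1/2},\ \sqrt\kappa\,\omega_0\gamma_0,\dots,\sqrt\kappa\,\omega_L\gamma_L\big),$$
$$D=\sigma^2\{Q_Z+\kappa\,\mathrm{Cov}(Q_Z\gamma_1\mid Z)\}-Q_Z.$$

Let $\eta_{(l)}$ and $\Delta_{(l)}$ be given by (7) for this $M$, with $v$ the coordinate vector of the column containing $\gamma_l$.

**Lemma A.4.** *Suppose that $p\to\infty$, $\|D\|=o_p(1)$, and $\|D\|_F^2\le16(1-2\varepsilon)\log p$ with probability tending to 1.*

(i) *If, with probability tending to 1, $\eta_{(l)}>\tau$ whenever $\omega_l=1$, then every method fails on $\mathcal S(\tau)$.*

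(ii) *If, with probability tending to 1, $\Delta_{(l)}>\tau$ whenever $\omega_l=1$ and $\|M\|^2\le n\Lambda$, then every method fails on $\mathcal P(\tau,\Lambda)$.*

*Proof.* Define $Y=(Z,y_0,\dots,y_L)$ by

$$y_l=Z\beta_l+\sigma^{\omega_l}(\sqrt\kappa\,\omega_l\gamma_l+u_l).$$

Here the $u_l$ are independent standard normal vectors, $\beta_0=s1_q$, and $\beta_1,\dots,\beta_L$ are independent $\mathcal N_q(0,sI_q)$ vectors. This defines a prior on the parameters of (1), with standardized mean $M$. We let $s\to\infty$ for each fixed $n$.

The response $y_l$ has signal measures $\eta_{(l)}$ and $\Delta_{(l)}$, which vanish if $\omega_l=0$. For a column of $Z$, the vector $v$ has an entry $-s/\sigma$ in the position of $y_0$, and its other entries are $O_p(\sqrt s)$. By (7), its signal measures tend to $\eta_{(0)}$ and $\Delta_{(0)}$. Thus, for $s$ large enough, the prior probability of the class tends to 1.

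Selecting $j_*$ correctly determines $\omega_1,\dots,\omega_L$. Given $Z$, the pairs $(\omega_l,y_l)$ are independent. So the Bayes probability of success is at most $E[(1-A_s/2)^L]$, where $A_s$ is the integral of the minimum of the two conditional densities of $y_1$.

As $s\to\infty$, a fixed shift of $\beta_1$ becomes undetectable in total variation. Hence $A_s\to A=\int\min(f_0,f_1)$, where $f_0$ and $f_1$ are the conditional densities of $Q_Zy_1$. These are the $\mathcal N(0,I)$ and $\mathcal N(0,I+D)$ densities on the range of $Q_Z$.

Let $\ell=\log(f_1/f_0)$, and let $E_*$ denote expectation under the density proportional to $\sqrt{f_0f_1}$. By Jensen's inequality,

$$A=\Big(\int\sqrt{f_0f_1}\Big)E_*[e^{-|\ell|/2}]\ge\Big(\int\sqrt{f_0f_1}\Big)e^{-E_*|\ell|/2}.$$

In terms of the eigenvalues $z_j$ of $D$,

$$\int\sqrt{f_0f_1}=\prod_j\frac{(1+z_j)^{1/4}}{(1+z_j/2)^{1/2}},$$
$$E_*[\ell]=\frac12\sum_j\Big\{\frac{z_j}{1+z_j/2}-\log(1+z_j)\Big\},\qquad\mathrm{Var}_*(\ell)=\frac12\sum_j\frac{z_j^2}{(1+z_j/2)^2}.$$

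Taylor expansion gives

$$\log A\ge-\frac{\|D\|_F^2}{16}\{1+O(\|D\|)\}-\|D\|_F.$$

Hence $LA\to\infty$ in probability, and the Bayes probability of success tends to 0. □

We now prove Theorem 2(ii). The classes decrease as $\tau$ increases, so we may take $\tau=(1-3\varepsilon)\eta_*$. Let $Z$ be standard normal, and let the $\gamma_l$ be independent $\mathcal N_n(0,P)$ vectors, independent of $Z$. Put

$$\kappa=(1+\varepsilon)n\tau/k,\qquad\sigma^{-2}=1+\kappa k/n.$$

Then $\kappa\to0$ by Assumption A2, and $D=\sigma^2\kappa\,Q_Z\{P-(k/n)I_n\}Q_Z$.

Apply Lemma A.2 to $Z$, for which $w=n$, $S=k$ and $\psi=N/n$. We obtain $\mathrm{tr}(PQ_Z)=\{1+o_p(1)\}km/n$ and

$$\|D\|_F^2=\{1+o_p(1)\}\frac{\kappa^2km^2N}{n^3}=\{16+o_p(1)\}(1+\varepsilon)^2(1-3\varepsilon)^2\log p.$$

Moreover, $\|M\|^2=O_p(\kappa n)=o_p(n)$, and $\|\gamma_l\|^2=\{1+o_p(1)\}k$ uniformly in $l$. By (7), both $\eta_{(l)}$ and $\Delta_{(l)}$ equal $\{1+\varepsilon+o_p(1)\}\tau$, uniformly over $l$ with $\omega_l=1$. Lemma A.4 completes the proof. □

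## Appendix 4: Proof of Theorem 3

Put $\varsigma^2=km/(m-k)$, so that $m\Delta_*=4\varsigma\sqrt{\log p}$. If $c_1c_2=0$, then $\Delta_*/\eta_*\to1$, and (ii) and (iii) follow from Theorem 2(ii). We therefore assume $c_1c_2>0$ in those two parts, so that $L=o(k)$.

**Part (i).** We may take $\tau=(1+\varepsilon)\Delta_*$. Put $d=m\tau/2$ and $\phi=(k+d)/\nu$. Then $x=o(d)$ and $d=o(k)$. Given $Y_{-i}$,

$$h_i-\phi s_i=\delta_i+2\sqrt{\delta_i}\,g-d+\xi,$$

where $g\sim\mathcal N(0,1)$. The variable $\xi$ is a centered Gaussian quadratic form with bounded eigenvalues and squared Frobenius norm $k+\phi^2\nu=\{1+o(1)\}\varsigma^2$. By (9), there is a fixed $\gamma>0$ such that $\Pr(\pm\xi>(1-\gamma)d)\le e^{-x}$ for large $n$.

Taking $\delta_i=0$, we see that the threshold defined by $\alpha_*$ is at most $\phi$. For $i\in j_*$, Proposition 1 gives $\delta_i\ge(2-\gamma/2)d$ w.o.p. Also, $|g|\le\sqrt{2x}=o(\sqrt d)$ outside probability $2e^{-x}$. Hence $h_i/s_i>\phi$ outside probability $3e^{-x}+e^{-cn}$. Each redundant response is selected with probability $e^{-x}$, so a union bound proves (i).

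**A prior of Kiefer–Schwartz type.** Let $0<\vartheta\le\infty$, and let $U$ be a $q\times(L+1)$ matrix. Give $(Z,U,V)$, subject to $PV=V$, the density proportional to

$$\exp\Big\{-\frac12\big(\|Z\|_F^2+\|ZU-V\|_F^2+\vartheta^{-1}\|V\|_F^2\big)\Big\}.\tag{16}$$

For finite $\vartheta$, integrating out $U$ shows that (16) is integrable if $E|Z'Z|^{-(L+1)/2}<\infty$ for standard normal $Z$. By the Bartlett decomposition, this holds when $p\le n$. For $\vartheta=\infty$, integrating out $V$ and then $U$ gives the same condition with $Z'Q_XZ$, which holds when $p\le N$.

Given $(U,V)$, the matrix $Z$ is normal with

$$\Sigma_Z=(I_q+UU')^{-1},\qquad X\Theta_Z=VU'\Sigma_Z.$$

Its standardized mean $A=VU'\Sigma_Z^{1/2}$ satisfies $AA'\preceq VV'$, and $\mathrm{rank}(M)\le L+1$.

Given $Z$, the $\gamma_l$ are independent, with density proportional to $\exp\{-(\|Q_Z\gamma\|^2+\vartheta^{-1}\|\gamma\|^2)/2\}$ on the column space of $X$. Thus the requirement in Appendix 3 holds, and

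$$\mathrm{Cov}(Q_Z\gamma_1\mid Z)=K(K+\vartheta^{-1}I_n)^{-1},\qquad K=Q_ZPQ_Z.\tag{17}$$

For $\vartheta=\infty$, the covariance is the rank $k$ projection $\Pi=P_{Q_ZX}$.

**Part (ii).** Take $\tau=(1-3\varepsilon)\Delta_*$ and $\vartheta=\infty$, and put

$$\kappa=(1+\varepsilon)m\tau/k,\qquad\sigma^{-2}=1+\kappa k/(n-q).$$

Then $D=\sigma^2\kappa\{\Pi-kQ_Z/(n-q)\}$. Hence $\|D\|\to0$ and

$$\|D\|_F^2=\{1+o(1)\}\frac{\kappa^2k(m-k)}m=\{16+o(1)\}(1+\varepsilon)^2(1-3\varepsilon)^2\log p.$$

It remains to bound $\Delta_{(l)}$. Consider the data consisting of $Z$ and the columns $\sqrt\kappa\,\omega_l\gamma_l+u_l$, whose standardized mean is $M$. If $\omega_l=1$, the non-centrality parameter of the corresponding column is $\kappa\|Q_{(l)}\gamma_l\|^2$, where $Q_{(l)}$ is the projection orthogonal to all other columns.

Given $Z$, this projection is independent of $Q_Z\gamma_l\sim\mathcal N_n(0,\Pi)$, and $Q_Z-Q_{(l)}$ is a projection of rank $L$. So $\|Q_{(l)}\gamma_l\|^2$ is stochastically at least $\chi^2(k-L)$. All these non-centrality parameters are therefore at least $\{1-o_p(1)\}\kappa k$.

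Now apply Proposition 1 conditionally on the parameters. Since $\mathrm{rank}(M)=o(n)$, it gives

$$\Delta_{(l)}\ge\{1-o_p(1)\}\kappa k/m=\{1+\varepsilon-o_p(1)\}\tau$$

uniformly over $l$ with $\omega_l=1$. Lemma A.4(ii) proves (ii).

**Part (iii).** Take $\tau=(1-3\varepsilon)\Delta_*$ and $\kappa=(1+\varepsilon)n\tau/k$. Let $\Sigma=I_p$ and $Y=(Z,y_1,\dots,y_L)$, where $Z$ is standard normal and

$$y_l=\sqrt\kappa\,\omega_l\gamma_l+u_l.$$

Here the $\gamma_l$ are independent $\mathcal N_n(0,P)$ vectors, and $\omega_l=1$ exactly when $l\le L/2$. As in Appendix 3, $\lambda=o_p(1)$ and the parameter belongs to $\mathcal S(\tau)$ with probability tending to 1. Marginally, the $y_l$ are independent $\mathcal N_n(0,I_n+\kappa\omega_lP)$ vectors.

Put $d=\kappa km/(2n)$, so that $d\le2(1-2\varepsilon)\varsigma\sqrt{\log p}$. Put also $\phi=(k+d)/\nu$ and

$$\Psi(A)=P_{(A,X)}-P_A-\phi Q_{(A,X)}.$$

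Writing $Y_{-l}$ for the columns other than $y_l$, we have $h_l-\phi s_l=y_l'\Psi(Y_{-l})y_l$. Its conditional mean given $Y_{-l}$ is

$$-d+\kappa\omega_l\,\mathrm{tr}(PQ_{Y_{-l}})=\{2\omega_l-1+o_p(1)\}d,$$

because $\mathrm{tr}(PQ_{Y_{-l}})=\mathrm{tr}(PQ_Z)+O(L)=\{1+o_p(1)\}km/n$.

The matrix $\Psi(Y_{-l})-\Psi(Z)$ has bounded norm and rank at most $2L$, and it is independent of $y_l$. By (9), its centered quadratic form is $O_p(\sqrt{L\log p}+\log p)=o_p(d)$, uniformly in $l$. Hence

$$h_l-\phi s_l=(2\omega_l-1)d+\xi_l+o_p(d),$$

where $\xi_l$ is $y_l'\Psi(Z)y_l$ minus its conditional mean.

Given $Z$, the $\xi_l$ are independent centered Gaussian quadratic forms. They have bounded eigenvalues and squared Frobenius norm $\{1+o(1)\}\varsigma^2$. Since $\log p=o(\varsigma^2)$, for every real $s$,

$$(\log p)^{-1}\log E\big[\exp(s\sqrt{\log p}\,\xi_l/\varsigma)\mid Z\big]\to s^2.$$

The Gärtner–Ellis theorem [4, Theorem 2.3.6] then gives

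$$\Pr\big(\pm\xi_l>2(1-\varepsilon)\varsigma\sqrt{\log p}\mid Z\big)=p^{-(1-\varepsilon)^2+o(1)}.$$

This is of larger order than $1/L$. So, with probability tending to 1, some redundant response has $\xi_l>(1+\varepsilon)d$ and some non-redundant response has $\xi_l<-(1+\varepsilon)d$. The first has $h_l/s_l>\phi$ and the second has $h_l/s_l<\phi$. No threshold in (5) can then select $j_*$. □

## Appendix 5: Proof of Theorem 4

Here $c_1,c_2>0$, so Assumption A2 holds and $\eta_*\asymp\sqrt{(\log n)/n}$. By (4), $\mathcal P(\tau,\Lambda)\subset\mathcal S(\tau/(2\Lambda))$. Thus (i) follows from Theorem 2(i).

For (ii), take $\tau=C_1\Lambda\sqrt{(\log n)/n}$. Along indices with $\Lambda\le3$, the assertion follows from Theorem 2(ii) if $C_1$ is small. So suppose that $\Lambda>3$. Use the prior (16) with

$$\varepsilon=\frac14,\qquad\kappa=\frac{4n\tau}k,\qquad\vartheta=\frac{\Lambda}{2(1+\kappa)},\qquad\sigma^{-2}=1+\kappa.$$

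Since $\kappa/\Lambda\to0$, we have $\vartheta\ge1$ for large $n$.

First, we check that the parameter lies in the class. Integrate $Z$ out of (16), and express $V$ in an orthonormal basis of the column space of $X$. Given $U$, its $k$ rows are independent and centered normal, with covariance

$$\{(I+U'U)^{-1}+\vartheta^{-1}I\}^{-1}.$$

This matrix lies between $I/2$ and $\vartheta I$. As $L=o(k)$, with probability tending to 1,

$$(k/3)I\preceq V'V\preceq2\vartheta kI.$$

On this event, $\|M\|^2\le(1+\kappa)\|V\|^2\le n\Lambda$.

Let $\omega_l=1$, and let $f$ be the unit vector along the residual of $\gamma_l$ on the other columns of $V$. Put $d=f'\gamma_l$, so that $d^2\ge k/3$. Let $M_{-l}$ be $M$ without the column $\sqrt\kappa\gamma_l$. Since $AA'\preceq VV'$, we have $\|M_{-l}'f\|^2\le d^2$. By (8) and the Cauchy–Schwarz inequality,

$$\Delta_{(l)}=\kappa\gamma_l'(n+M_{-l}M_{-l}')^{-1}\gamma_l\ge\frac{\kappa d^2}{n+d^2}>\frac{\kappa k}{4n}=\tau.$$

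Next, we bound $D$. This is where $c_1+c_2>1$ is used. Given $(U,V)$, the mean of $Z\Sigma_Z^{-1/2}$ has rank at most $L+1$. So the column space of $Z$ contains an $n\times(q-L-1)$ standard normal matrix $G$.

If $Q_Zy=y$, then $G'Q_Xy=-G'Py$. Since $(q-L-1-N)/n\to c_1+c_2-1>0$, Lemma A.1 applies to $G'$ restricted to the range of $Q_X$. It gives, w.o.p. and for all such $y$,

$$c\sqrt n\|Q_Xy\|\le\|G'Q_Xy\|=\|G'Py\|\le3\sqrt n\|Py\|.$$

Hence $K\succeq c_0Q_Z$, where $c_0>0$ depends only on $c_1$ and $c_2$. By (17), on the range of $Q_Z$,

$$D=-\frac\kappa{1+\kappa}(I+\vartheta K)^{-1},\qquad\|D\|\le\frac{2\kappa}{c_0\Lambda}=\frac{8C_1n}{c_0k}\sqrt{\frac{\log n}n}.$$

Thus $\|D\|=o_p(1)$. If $C_1$ is small, then $\|D\|_F^2\le n\|D\|^2\le8\log p$ with probability tending to 1. Lemma A.4(ii) completes the proof. □

## Appendix 6: Proof of Proposition 2

In each case, we give two families of priors indexed by $s$. As $s\to\infty$, both concentrate on $\mathcal S(\tau)$ and their marginal distributions of $Y$ merge in total variation. One has $j_*=\emptyset$ and the other has $j_*\ne\emptyset$, so the bound $1/2$ follows.

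Suppose that $p>n$. Let $Y=(Z,Z\beta+\mu+u)$, where $Z$ and $u$ are standard normal and $\beta\sim\mathcal N_{p-1}(0,sI)$. Under the first prior, $\mu=0$. Under the second, $\mu$ is a fixed vector with $P\mu=\mu$ and $\|\mu\|^2/(n+\|\mu\|^2)>\tau$. By (7), every $\eta_i$ then tends to this ratio in probability. Given $Z$, the last column has distribution $\mathcal N_n(\mu,sZZ'+I_n)$. Since $ZZ'$ is nonsingular, the two marginal distributions merge.

Suppose that $k=n$. Under the first prior, $\Theta=O$ and $\Sigma=\mathrm{diag}(1+s,1,\dots,1)$. Under the second, $\Sigma=I_p$, the first column of $X\Theta$ is $\mathcal N_n(0,sI_n)$, and the other columns vanish. Then $j_*=\{1\}$ and $\eta_1\to1$ in probability, while the two marginal distributions of $Y$ are identical. □
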